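\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Compatible Barrier Functions for Nested STL\\ from Bounded-Order Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control synthesis for Signal Temporal Logic (STL) would benefit from reachability computations that are done once and reused for every formula. One value function per predicate does not suffice, because the resulting barrier constraints can conflict. We show that all such conflicts can be removed at a fixed price in actuation. We treat negation-free formulae of arbitrary nesting over closed convex predicates, with inputs bounded in the Euclidean norm. For a fully actuated system in $\R^d$, we construct a barrier as an infimum of functions that each involve at most $N$ timed predicates. Its zero super-level set contains every state from which the scheduled task can be completed with $|u|\le1$, and it is controlled invariant under $|u|\le\sqrt d+\eps$. The order $N$ is independent of the formula and of the predicates. For control-affine systems with $d$ inputs, $d$ outputs, any uniform relative degree and predicates on the output, value functions of bounded order certify feasibility with the same factor, although we do not prove invariance in that case. No order that is independent of the predicates achieves a factor below $\sqrt d$. For integrator chains $N$ is also independent of the horizon. For nonlinear systems it depends on the dynamics, the horizon and a compact workspace.
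\end{abstract}

\section{Introduction}
An autonomous robot usually keeps the same dynamics and the same regions of interest throughout its deployment, while its tasks change. Signal Temporal Logic (STL) \cite{MN} describes such tasks by nesting timed operators over predicates. It is natural to analyze the dynamics once, and then to obtain the controller for each new formula by combining stored results.

Time-varying Control Barrier Functions (CBFs) turn STL satisfaction into set invariance \cite{LD}. Later work accounts for actuation limits \cite{BAY} and plans through time-varying convex sets \cite{DMD}. When several barriers act together, one admissible input has to serve all of them. This property is called \emph{compatibility}. It is the hypothesis under which combinations of CBFs define invariant sets \cite{Ong}, and there are sufficient tests for it on a given collection of barriers \cite{MTA}.

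Reachability analysis handles input bounds exactly, and was connected to STL in \cite{Chen}. Nested formulae can be treated by solving reachability problems along the structure of the formula \cite{YTD,So}, but those computations belong to that formula. Rousseas and Dimarogonas \cite{RD} propose a more economical scheme. They compute one value function per predicate, shift it in time with an operator, and combine the results through minima and maxima. They leave open whether the constraints of the resulting controller remain feasible.

In general they do not. Sec.~\ref{sec:example} gives planar formulae with two predicates for which the set defined by the two value functions contains states that require arbitrarily large inputs. This leads to the question of the present work. Suppose that the stored functions may involve $N$ timed predicates at once. Is there one $N$ for which they are compatible for \emph{every} formula, and how much actuation does this cost?

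We answer this question for fully actuated systems in $\R^d$ and negation-free formulae over closed convex predicates. Such an $N$ exists if the Euclidean input bound is enlarged by a factor $\sqrt d+\eps$ (Thm.~\ref{thm:barrier}). The construction adds derived predicates, such that the constraints active at any one state have almost pairwise non-obtuse normals. For square systems of arbitrary uniform relative degree, with predicates on the output, we prove that bounded order suffices to certify feasibility with the same factor (Thm.~\ref{thm:cert}). In particular, the loss for a single output is arbitrarily small. In both cases $\sqrt d$ is optimal among orders that do not depend on the predicates (Thm.~\ref{thm:lower}). For nonlinear dynamics these statements concern a fixed horizon and a compact workspace. Predicates are always satisfied exactly, with no robustness margin.

The closest mathematical results are the finiteness principles for selection problems. In our terms, Fefferman and Shvartsman \cite{FS} show that a single integrator can meet a family of timed convex constraints if it can meet every $2^d$ of them at a speed that is smaller by a constant factor. Fefferman, Israel and Luli \cite{FIL} prove a corresponding statement for derivatives of any order. Both allow more general domains than a time axis, and neither identifies the factor. Neither gives an invariant set described by boundedly many constraints at a time, which is what a barrier requires. Shvartsman \cite{Sh} constructs such a set, called a core, for first-order problems in the plane and for segments. Thm.~\ref{thm:barrier} gives one on the time axis in every dimension, with the optimal factor and for nonlinear dynamics. The case $d=1$ of Thm.~\ref{thm:cert} contrasts with interpolation in two variables, where a factor $1+\eps$ is not attainable \cite{FK}.

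We borrow several ideas from this literature. Our operator $\mathbf R$ is a one-sided form of the balanced refinement of \cite{Sh}. The repeated use of Helly's theorem, and the choice of a time scale at which a free direction appears, come from \cite{FIL,FS}. The slow blending of local solutions follows Fefferman's gentle partitions of unity \cite{F10}. We do not use the composition rules of \cite{RD}.

\subsubsection*{Notation}
The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\R^d$. For sets, $P\pm Q=\{p\pm q: p\in P,q\in Q\}$, and $|S|$ is the cardinality of $S$. The distance to the empty set and the infimum of the empty set are $+\infty$. For a function $Y$ whose $(m-1)$-th derivative is Lipschitz, $J_tY=(Y(t),\dots,Y^{(m-1)}(t))$ is its \emph{jet} at $t$, and $\|Y\|=\operatorname{ess\,sup}|Y^{(m)}|$. We use Helly's theorem in the following form: finitely many convex subsets of $\R^q$ have a common point if every $q+1$ of them do.

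\section{Problem Formulation}
Consider, on a time interval $[0,T]$, the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=\pi(x),\qquad x\in\R^n,\quad u,y\in\R^d,
\end{equation}
with $f,g,\pi$ smooth and $u$ measurable.

\begin{assumption}\label{as}
One of the following holds.
\begin{itemize}
\item[(L)] The system is the integrator chain $y^{(m)}=u$ with state $(y,\dots,y^{(m-1)})$, and $\cX=\R^{md}$.
\item[(N)] The set $\cX\subset\R^n$ is compact with nonempty interior, and the system has uniform relative degree $m$ on a neighborhood of $\cX$. That is, $y,\dots,y^{(m-1)}$ are functions of $x$, and $y^{(m)}=\alpha(x)+M(x)u$ with $M(x)$ invertible.
\end{itemize}
\end{assumption}

The system is \emph{fully actuated} if $y=x$ and $m=1$. A \emph{$\gamma$-trajectory from $(x,t)$} is a solution on $[t,T]$ that starts at $x$ and has $|u|\le\gamma$. A \emph{nominal} trajectory is a $1$-trajectory that stays in $\cX$.

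A predicate $\mu$ states that $h(y)\ge0$, where $h$ is continuous and $K_\mu=\{y:h(y)\ge0\}$ is convex. We consider the formulae
\begin{equation}\label{eq:stl}
\phi::=\mathrm{True}\mid\mu\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid G_{[a,b]}\phi\mid F_{[a,b]}\phi\mid\phi_1U_{[a,b]}\phi_2,
\end{equation}
with the usual continuous-time semantics \cite{MN} and horizon at most $T$. Nesting is unrestricted. Avoiding the interior of a polytope can be written as a disjunction of half-spaces.

\section{Reachability Libraries}
\subsection{Preliminaries}
\begin{define}[Schedule]
An \emph{obligation} is a pair $(\theta,K)$ of a time and a closed convex set $K\subset\R^d$. A \emph{schedule} $\Sigma$ is a possibly infinite set of obligations, and $\Sigma_t$ consists of those with $\theta\ge t$. A trajectory from $(x,t)$ \emph{meets} $\Sigma$ if $y(\theta)\in K$ for all $(\theta,K)\in\Sigma_t$. A schedule is \emph{valid} for $\phi$ if $\phi$ holds at time $0$ on the Boolean signal in which each $\mu$ is true exactly at the times $\theta$ with $(\theta,K_\mu)\in\Sigma$.
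\end{define}

Validity does not involve the dynamics. In \cite{RD}, a schedule arises by fixing the timing parameters and the branches of the disjunctions, and it consists of all instants of the resulting satisfaction windows.

\begin{proposition}\label{prop:schedule}
A trajectory on $[0,T]$ satisfies $\phi$ if and only if it meets a schedule that is valid for $\phi$.
\end{proposition}
\begin{proof}
If it satisfies $\phi$, take all $(\theta,K_\mu)$ with $y(\theta)\in K_\mu$. The converse holds because every operator in \eqref{eq:stl} is monotone in the truth values of its arguments.
\end{proof}

\subsection{Library Definition}
\begin{define}[Library]
A \emph{library of order $N$} assigns a function $b_S(x,t)\in[-\infty,\infty]$ to each set $S$ of at most $N$ obligations. Its barrier for a schedule $\Sigma$ is
\begin{equation}\label{eq:sigma}
\sigma(x,t;\Sigma)=\inf\{b_S(x,t): S\subset\Sigma_t,\ |S|\le N\}.
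\end{equation}
The library is:
\begin{itemize}
\item \emph{complete} if $b_S(x,t)\ge0$ whenever a nominal trajectory from $(x,t)$ meets $S$;
\item \emph{$\gamma$-sound} if, for every $\Sigma$, the inequality $\sigma(x,t;\Sigma)\ge0$ implies that some $\gamma$-trajectory from $(x,t)$ meets $\Sigma$;
\item \emph{$\gamma$-invariant} if this trajectory can moreover be chosen so that $\sigma\ge0$ along it.
\end{itemize}
\end{define}

For a finite list of predicates, a library amounts to finitely many functions, with the times of the obligations as additional arguments. The formula enters only through the index set in \eqref{eq:sigma}. The basic example is the library of \emph{value functions}
\begin{equation}\label{eq:V}
V_S(x,t)=\sup_{\text{nominal trajectories from }(x,t)}\ \ \min_{(\theta,K)\in S_t}h_K(y(\theta)),
\end{equation}
where $h_K$ is continuous and $K=\{h_K\ge0\}$. The nominal trajectories from $(x,t)$ form a compact set, so $V_S\ge0$ exactly when one of them meets $S$. The scheme of \cite{RD} is of order one.

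\subsection{Main Results}
Assum.~\ref{as} holds throughout, and $0<\eps\le1$.

\begin{thm}[Compatible barriers]\label{thm:barrier}
Every fully actuated system has a complete and $(\sqrt d+\eps)$-invariant library of finite order $N$. In case (L), $N$ depends only on $d$ and $\eps$, and each $b_S$ is concave in $x$. In case (N), $N$ depends only on the system, $\cX$, $T$ and $\eps$.
\end{thm}

\begin{thm}[Arbitrary relative degree]\label{thm:cert}
There is an $N$ for which the value functions $V_S$, $|S|\le N$, form a complete and $(\sqrt d+\eps)$-sound library. In case (L), one can take $N\le C\eps^{-C}$ with $C$ depending only on $m$ and $d$. In case (N), $N$ depends only on the system, $\cX$, $T$ and $\eps$.
\end{thm}

\begin{thm}[Optimality]\label{thm:lower}
For every $N$ and $\gamma<\sqrt d$, there are a point $(x,t)$ and a finite schedule $\Sigma$ of hyperplanes with the following property. Every subset of at most $N$ obligations is met by a nominal trajectory from $(x,t)$, but no $\gamma$-trajectory from $(x,t)$ meets $\Sigma$. Hence no complete library of finite order is $\gamma$-sound.
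\end{thm}

We prove Thm.~\ref{thm:barrier} in Sec.~\ref{sec:barrier}, Thm.~\ref{thm:cert} in Sec.~\ref{sec:high}, and Thm.~\ref{thm:lower} in the Appendix.

\section{Barrier Composition}\label{sec:barrier}
\subsection{Preliminaries}
We first treat the model
\begin{equation}\label{eq:model}
\dot x=v(t)+W(t)u,\qquad x,u\in\R^d,
\end{equation}
where $v,W$ are Lipschitz and $W(t)$ is invertible. For this model every $1$-trajectory counts as nominal. Let $R(t,t')$ be the set of displacements $x(t')-x(t)$ attainable with $|u|\le1$. It is compact and convex, and $R(t,t')+R(t',t'')=R(t,t'')$. Put $|\xi|_t=|W(t)^{-1}\xi|$, and let $\dist_t$ be the corresponding distance. Fix $\nu,\nu'>0$ and $\Lambda\ge0$ such that, for $h\ge0$,
\[
v(t)+W(t)B\subset\nu B,\qquad |\xi|_t\le\nu'|\xi|,\qquad |\xi|_{t+h}\le(1+\Lambda h)|\xi|_t .
\]
Let $\lambda_k=\nu(40d)^{k-1}$. Given $\gamma>\sqrt d$, choose $\kappa\in(0,1)$ and then an integer $L$ with
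\begin{equation}\label{eq:param}
\gamma(d^{-1/2}-\kappa)>1+\kappa+\Lambda T\kappa,\qquad L\ge2\nu'\lambda_{d+1}/\kappa^3 .
\end{equation}
For the single integrator we have $\nu=\nu'=1$ and $\Lambda=0$, so these choices do not involve $T$.

\subsection{Derived Predicates}
Let $\Sigma$ be finite and let $E$ be its set of times. For $t\in E$, let $K(t)$ be the intersection of the sets required at time $t$. We work with families $\cA(t,s)$ of closed convex sets indexed by $t\le s$ in $E$. The set $\cA(t,s)$ is a condition on $x(t)$ that is deduced from the obligations in $[t,s]$. Define
\[
(\mathbf R\cA)(t,s)=\bigcap_{t'\in E\cap[t,s]}\bigl(\cA(t',s)-R(t,t')\bigr)\ \subset\ \cA(t,s).
\]
Thus $\mathbf R$ requires each later set to be reachable on its own. Starting from $\cA_0(t,s)=K(t)$, define
\begin{equation}\label{eq:Ak}
\cC_k=\mathbf R^L\cA_k,\qquad
\cA_{k+1}(t,s)=\cA_k(t,s)\cap\bigcap_{\substack{t\le t'\le s'\le s\\ s'>t}}\bigl(\cC_k(t',s')+\lambda_{k+1}(s'-t)B\bigr),
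\end{equation}
where $t',s'\in E$. All these sets are closed and convex, and they shrink as $s$ or $\Sigma$ grows. For $s=t$ they equal $K(t)$.

The first key fact is that, after $d$ rounds, $L$ further applications of $\mathbf R$ change the sets by an amount that does not depend on $L$.

\begin{proposition}\label{prop:closure}
If $\cC_d(t,s)\ne\emptyset$, then $\cA_d(t,s)\subset\cC_d(t,s)+\lambda_{d+1}(s-t)B$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

Averaging now makes this amount small. The \emph{derived predicates} are the closures of the Minkowski averages
\begin{equation}\label{eq:D}
\cD(t,s)=\operatorname{cl}\Bigl(\frac1L\sum_{j=1}^{L}(\mathbf R^j\cA_d)(t,s)\Bigr).
\end{equation}
They also shrink as $s$ or $\Sigma$ grows, and $\cD(t,t)=K(t)$.

\begin{proposition}\label{prop:dp}
If $t\le t'\le s$ lie in $E$ and $\cD(t',s)\neq\emptyset$, then
\[
\cD(t,s)\subset\cD(t',s)-R(t,t')+\frac{\lambda_{d+1}}{L}(s-t')B .
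\]
\end{proposition}
\begin{proof}
Write $\mathcal E_j=(\mathbf R^j\cA_d)(t',s)$. By definition, $(\mathbf R^j\cA_d)(t,s)\subset\mathcal E_{j-1}-R(t,t')$. Hence the average in \eqref{eq:D} lies in $\frac1L(\mathcal E_0+\dots+\mathcal E_{L-1})-R(t,t')$. Since $\mathcal E_L\ne\emptyset$, Prop.~\ref{prop:closure} gives $\mathcal E_0\subset\mathcal E_L+\lambda_{d+1}(s-t')B$. Substituting this proves the inclusion for the average. It extends to the closure because the right-hand side is closed.
\end{proof}

For $t',s\in E$ and any real $t\le t'\le s$, define
\begin{equation}\label{eq:b}
\cZ_{t',s}(t)=\cD(t',s)-R(t,t'),\qquad
b_{t',s}(x,t)=\kappa(s-t)-\dist_t\bigl(x,\cZ_{t',s}(t)\bigr).
\end{equation}
Each $b_{t',s}$ is a reachability function for one derived predicate. Let $\beta^\Sigma(x,t)$ be the minimum of $b_{t',s}(x,t)$ over all $t',s\in E$ with $t\le t'\le s$. It depends only on $\Sigma_t$, and it does not increase when $\Sigma$ grows.

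\begin{proposition}\label{prop:local}
If a $1$-trajectory of \eqref{eq:model} from $(x,t)$ meets $\Sigma$, then $\beta^\Sigma(x,t)\ge0$. Moreover, there is an $N$ depending only on $d$ and $L$ such that $\beta^\Sigma=\min\{\beta^S:S\subset\Sigma,\ |S|\le N\}$.
\end{proposition}
\begin{proof}
Let $x(\cdot)$ be such a trajectory. The property that $x(t')\in\cA(t',s)$ for all $t\le t'\le s$ holds for $\cA_0$. It is preserved by $\mathbf R$, by \eqref{eq:Ak} because $\lambda_{k+1}\ge\nu$, and by \eqref{eq:D}. All distances in \eqref{eq:b} therefore vanish.

For the second claim, indicate the schedule by a superscript. Say that a family has order $q$ if $\cA^\Sigma(t,s)$ is always the intersection of the sets $\cA^S(t,s)$ over those $S\subset\Sigma$ with $|S|\le q$ whose times include $t$ and $s$. The family $\cA_0$ has order $2$. Suppose that $\cA$ has order $q$, that $Q$ is convex, and that $x\notin\cA^\Sigma(t',s')+Q$. Then $x-Q$ and the sets $\cA^S(t',s')$ have no common point. By Helly's theorem, $d+1$ of the $S$ suffice for this, and their union $S^*$ satisfies $x\notin\cA^{S^*}(t',s')+Q$. Adding obligations at $t$ and $s$, we see that $\mathbf R$ and the intersection in \eqref{eq:Ak} each raise the order to at most $(d+1)q+2$.

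Consequently, the families $\mathbf R^j\cA_d$ with $j\le L$ have a common order $q^*(d,L)$. Let $\rho\in[0,\infty]$ be the distance in \eqref{eq:b}. No point of $\prod_{j=1}^L(\mathbf R^j\cA_d)(t',s)\subset\R^{dL}$ has the mean of its components in the convex set $x+R(t,t')+\{\xi:|\xi|_t<\rho\}$. By Helly's theorem in $\R^{dL}$, this already holds for some $S$ with $|S|\le(dL+1)q^*$. For that $S$ the distance is at least $\rho$.
\end{proof}

\subsection{Compatibility}
The second key fact is that the functions \eqref{eq:b} never conflict.

\begin{proposition}\label{prop:compat}
Let $\Sigma$ be finite, $t<T$ and $\beta^\Sigma(x,t)\ge0$. Call a pair $(t',s)$ active if $t'>t$ and $b_{t',s}(x,t)=0$. There is a constant input with $|u|\le\gamma$ under which every active $b_{t',s}$ has a positive lower right derivative at $t$.
\end{proposition}
\begin{proof}
We may assume that some pair is active. Lengths, unit vectors and inner products $\langle\cdot,\cdot\rangle$ in this proof refer to $|\cdot|_t$. Let $t^+$ be the first element of $E$ after $t$. For $s\ge t^+$ in $E$, let $c_s$ be the point of $\cZ_{t^+,s}(t)$ nearest to $x$. Since $b_{t^+,s}\ge0$, this point exists and $|x-c_s|_t\le\kappa(s-t)$. The sets $\cZ_{t^+,s}(t)$ are nested. For $s\le s'$ we thus have $\langle x-c_s,c_{s'}-c_s\rangle\le0$, and so
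\begin{equation}\label{eq:acute}
\langle x-c_s,\,x-c_{s'}\rangle\ge0 .
\end{equation}

Let $(t',s)$ be active, and write $r=s-t>0$ and $\cZ=\cZ_{t',s}$. The convex function $\dist_t(\cdot,\cZ(t))$ equals $\kappa r>0$ at $x$, so it is differentiable there with a unit gradient $p$. By Prop.~\ref{prop:dp} and \eqref{eq:param}, its value at $c_s$ is at most $\kappa^3r/2$. Convexity gives $\langle p,x-c_s\rangle\ge\kappa r(1-\kappa^2/2)$. Hence $q_s=(x-c_s)/|x-c_s|_t$ is defined and $\langle p,q_s\rangle\ge1-\kappa^2/2$. That is, $|p-q_s|_t\le\kappa$.

Let $w_0$ be the point of least norm in the convex hull of the vectors $q_s$ of the active pairs. By \eqref{eq:acute}, every convex combination satisfies $|\sum a_sq_s|_t^2\ge\sum a_s^2$, so $w_0\ne0$. All $q_s$ satisfy $\langle q_s,w_0\rangle\ge|w_0|_t^2$, and $w_0$ is a convex combination of those with equality. These lie in a hyperplane, so by Carath\'eodory's theorem $d$ of them suffice. Thus $|w_0|_t^2\ge1/d$, and $w=w_0/|w_0|_t$ satisfies
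\[
\langle p,w\rangle\ge d^{-1/2}-\kappa\qquad\text{for every active pair.}
\]

Apply $u=-\gamma W(t)^{-1}w$, which has Euclidean norm $\gamma$. The state at time $t+h$ is $x'+hv(t)+O(h^2)$, where $x'=x-h\gamma w$. We have $\cZ(t)=\cZ(t+h)-R(t,t+h)$, and $R(t,t+h)$ lies within $O(h^2)$ of $hv(t)+hW(t)B$. Therefore
\[
\dist_t\bigl(x'+hv(t),\cZ(t+h)\bigr)\le\dist_t(x',\cZ(t))+h+O(h^2)=\kappa r+h\bigl(1-\gamma\langle p,w\rangle\bigr)+o(h).
\]
Passing to $\dist_{t+h}$ adds at most $\Lambda T\kappa h+o(h)$. The lower right derivative of $b_{t',s}$ is thus at least $\gamma(d^{-1/2}-\kappa)-1-\kappa-\Lambda T\kappa$, which is positive by \eqref{eq:param}.
\end{proof}

\begin{corollary}\label{cor:model}
For the model \eqref{eq:model}, the functions $b_S=\beta^S$ with $|S|\le N$ form a complete and $\gamma$-invariant library.
\end{corollary}
\begin{proof}
Completeness follows from Prop.~\ref{prop:local}, which also gives $\sigma=\beta^\Sigma$ for finite $\Sigma$. Suppose that $\Sigma$ is finite and $\beta^\Sigma(x,t)\ge0$. Consider the times $t_1$ for which some $\gamma$-trajectory from $(x,t)$ keeps $\beta^\Sigma\ge0$ on $[t,t_1]$. There is a largest such time, because the $\gamma$-trajectories form a compact set and the functions $b_{t',s}$ with $t'\ge t$ are continuous. If it were less than $T$, Prop.~\ref{prop:compat} would extend the trajectory. Indeed, the pairs with $t'=t_1$ no longer enter the minimum after $t_1$, the active functions become positive, and the others stay positive for a short time. So $t_1=T$. The trajectory meets $\Sigma$, since $b_{\theta,\theta}(x(\theta),\theta)\ge0$ means that $x(\theta)\in K(\theta)$.

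For infinite $\Sigma$, each finite $\Sigma'\subset\Sigma$ defines a nonempty closed set of $\gamma$-trajectories along which $\beta^{\Sigma'}\ge0$. These sets shrink as $\Sigma'$ grows, so by compactness they have a common element.
\end{proof}

\subsection{Nonlinear Dynamics}
\begin{proof}[Proof of Thm.~\ref{thm:barrier}]
Case (L) is Cor.~\ref{cor:model} with $v=0$ and $W=I$. Concavity is clear from \eqref{eq:b}.

In case (N), let $\zeta>0$ be small. Extend each nominal trajectory to $[0,T]$ by keeping it constant before its initial time. These curves are uniformly Lipschitz and lie in $\cX$. Hence finitely many of them, $\bar x_1,\dots,\bar x_J$, form a $\zeta$-net in the uniform norm. For each $j$, consider the model \eqref{eq:model} and the schedule given by
\[
v_j=f(\bar x_j),\qquad W_j=(1+C\zeta)g(\bar x_j),\qquad \Sigma^j=\{(\theta,\bar x_j(\theta)+\zeta B):\theta\in[0,T]\}.
\]
For a suitable constant $C$, independent of $\zeta$, every nominal trajectory that meets $\Sigma^j$ is a $1$-trajectory of the $j$-th model. Conversely, consider a $(\sqrt d+\eps/2)$-trajectory of that model that meets $\Sigma^j$. It solves \eqref{eq:sys} with the input $g(x)^{-1}(v_j+W_ju-f(x))=u+O(\zeta)$. Fix $\zeta$ so that this input has norm at most $\sqrt d+\eps$.

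Let $\sigma_j$ be the barrier of Cor.~\ref{cor:model} for the $j$-th model and $\gamma=\sqrt d+\eps/2$, and let $N_0$ bound the orders of these libraries. For $|S|\le JN_0$, put $b_S=\max_j\sigma_j(\cdot,\cdot\,;S\cup\Sigma^j)$. This library is complete, since every nominal trajectory meets some $\Sigma^j$. Choosing one subset of size at most $N_0$ for each $j$ and taking the union shows that its barrier is
\[
\sigma(x,t;\Sigma)=\max_j\sigma_j(x,t;\Sigma\cup\Sigma^j).
\]
If the $j$-th term is nonnegative, Cor.~\ref{cor:model} gives a model trajectory that meets $\Sigma\cup\Sigma^j$ and keeps this term nonnegative. It is a $(\sqrt d+\eps)$-trajectory of \eqref{eq:sys}.
\end{proof}

\section{Higher Relative Degree}\label{sec:high}
For $m\ge2$, the reachable sets at different time scales have different shapes, so no single inner product is available for \eqref{eq:acute}. We use a different argument, which removes one output direction at a time.

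Fix a finite schedule $\Sigma$, and let $\Omega$ be a set of functions, or of finite tuples of functions, with values in $\R^d$. We say that $\Omega$ has \emph{depth} $k$ if, for every $S\subset\Sigma$ with $|S|\le k$, some element of $\Omega$ has all its members meeting $S$.

\begin{proposition}[Pinning]\label{prop:pin}
Let $\Omega$ be convex and of depth $(q+1)k$. Let $\Phi:\Omega\to\R^q$ be affine, or let $q=1$ and $\Phi$ be continuous along segments. Then some level set of $\Phi$ has depth $k$.
\end{proposition}
\begin{proof}
For $|S|\le k$, the elements that meet $S$ form a convex set, whose image under $\Phi$ is convex. Any $q+1$ of these images intersect, so all of them do. Take the level set of a common value.
\end{proof}

We refer to passing to such a level set as \emph{pinning} $\Phi$.

\begin{proposition}\label{prop:chain}
For $0<\eps\le1$ there is an $N_d(\eps)\le C\eps^{-C}$, with $C=C(m,d)$, such that the following hold for every schedule $\Sigma$.
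\begin{itemize}
\item[(a)] Suppose that every subset of at most $N_d(\eps)$ obligations is met by a function $Y:[0,\infty)\to\R^d$ with $J_0Y=x$ and $\|Y\|\le1$. Then $\Sigma$ is met by a function with $J_0Y=x$ and $\|Y\|\le\sqrt{d+\eps}$.
\item[(b)] The same holds on a compact interval with the jets prescribed at both ends, and with both norm bounds multiplied by a common positive factor.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:cert}]
Completeness is immediate, and case (L) is Prop.~\ref{prop:chain}(a). Consider case (N), first with $\Sigma$ finite. Below, $C$ depends only on the system, $\cX$ and $T$.

Let $\zeta>0$ be small, and suppose that the outputs of the nominal trajectories from $(x,t)$ have depth $Jk$. Here $J$ is chosen, independently of $(x,t)$, so that these trajectories can be covered by $J$ sets of uniform diameter at most $\zeta$. The outputs of one of these sets have depth $k$. Otherwise we could pick a failing subset for each of them and take the union. Let $\bar x$ be a member of that set, with output $\bar Y$, and let $\Omega$ be the convex hull of the outputs of its members.

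Divide $[t,T]$ into at most $T/\zeta+1$ intervals $[t_i,t_{i+1}]$ of length at most $\zeta$. Put $\alpha_i=\alpha(\bar x(t_i))$ and $M_i=M(\bar x(t_i))$. On the $i$-th interval, every $Y\in\Omega$ satisfies
\[
|M_i^{-1}(Y^{(m)}-\alpha_i)|\le1+C\zeta,\qquad|Y^{(m-1)}-\bar Y^{(m-1)}|\le C\zeta .
\]
Pin the jets at all $t_i$, with $k$ large enough that depth $N_d(\eps)$ remains. On each interval, apply Prop.~\ref{prop:chain}(b) to the functions $\theta\mapsto M_i^{-1}(Y(\theta)-\alpha_i\theta^m/m!)$ and the correspondingly transformed obligations. Joining the results gives a function $Y^*$ that meets $\Sigma$, has the pinned jets, and satisfies
\[
|M_i^{-1}(Y^{*(m)}-\alpha_i)|\le(1+C\zeta)\sqrt{d+\eps}.
\]
The difference $H=Y^{*(m-1)}-\bar Y^{(m-1)}$ vanishes at $t$, is $O(\zeta)$ at every $t_i$, and is $C$-Lipschitz. Hence $|H|\le C\zeta$.

Let $\tilde g=gM^{-1}$ and $\tilde f=f-\tilde g\alpha$. Let $x^*$ solve $\dot x=\tilde f(x)+\tilde g(x)Y^{*(m)}$ from $(x,t)$. The curve $\bar x$ solves the same equation with $\bar Y$ in place of $Y^*$. As long as $x^*$ stays near $\bar x$, the function $z=x^*-\bar x-\tilde g(\bar x)H$ satisfies $|\dot z|\le C(|z|+\zeta)$ and $z(t)=0$. For small $\zeta$, Gr\"onwall's inequality shows that $x^*$ exists on $[t,T]$ and $|x^*-\bar x|\le C\zeta$. Thus $x^*$ solves \eqref{eq:sys} with the input $M(x^*)^{-1}(Y^{*(m)}-\alpha(x^*))$, and its output is $Y^*$. This input has norm at most $\sqrt{d+\eps}+C\zeta\le\sqrt d+\eps$.

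All these trajectories lie in a fixed compact neighborhood of $\cX$. The $(\sqrt d+\eps)$-trajectories from $(x,t)$ in that neighborhood form a compact set, so infinite schedules follow from finite ones.
\end{proof}

\section{Scheduling \& Control}
\begin{corollary}\label{cor:stl}
Let $\sigma$ come from the library of Thm.~\ref{thm:barrier} or of Thm.~\ref{thm:cert}. For every formula $\phi$ of the form \eqref{eq:stl} and every initial state $x$, each of the following statements implies the next.
\begin{enumerate}
\item A nominal trajectory from $(x,0)$ satisfies $\phi$.
\item Some schedule $\Sigma$ that is valid for $\phi$ has $\sigma(x,0;\Sigma)\ge0$.
\item A $(\sqrt d+\eps)$-trajectory from $(x,0)$ satisfies $\phi$.
\end{enumerate}
For the library of Thm.~\ref{thm:barrier}, the last trajectory can be chosen to keep $\sigma\ge0$.
\end{corollary}
\begin{proof}
Combine Prop.~\ref{prop:schedule} with completeness, and with soundness or invariance.
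\end{proof}

\begin{remark}
The schedule may be revised online, as the timing parameters are in \cite{RD}. At time $t$, one may switch to any valid $\Sigma'$ whose earlier obligations have been met and for which $\sigma(x(t),t;\Sigma')\ge0$. The formula then remains satisfiable under the same input bound, and the library does not change. The combinatorial search for a schedule is not addressed here.
\end{remark}

\section{Methodological Example}\label{sec:example}
Consider $\dot x=u$ in $\R^2$, let $0<\delta\le1$, and take
\[
\phi=F_{[1,1]}\mu_1\wedge F_{[1+\delta,1+\delta]}\mu_2,\qquad K_{\mu_1}=\{x_2\ge\delta x_1\},\quad K_{\mu_2}=\{x_2\le-\delta x_1\}.
\]
The formula is satisfied by resting at the origin. From $x(0)=(1/\delta,0)$, each predicate can be reached on time by moving vertically at unit speed, so both single-predicate value functions are nonnegative. However, a $\gamma$-trajectory from this state that satisfies $\phi$ has
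\[
\gamma\delta\ge x_2(1)-x_2(1+\delta)\ge\delta\bigl(x_1(1)+x_1(1+\delta)\bigr)\ge2-3\gamma\delta .
\]
Thus $\gamma\ge1/(2\delta)$, and no complete library of order one is $\gamma$-sound for any $\gamma$.

The derived predicate for the two obligations supplies the missing constraint:
\[
\cD(1,1+\delta)\subset(\mathbf R\cA_0)(1,1+\delta)=K_{\mu_1}\cap(K_{\mu_2}+\delta B)\subset\{x_1\le1\}.
\]
By \eqref{eq:b}, $\sigma(x,0)\ge0$ now forces $x_1\le2+2\kappa$, however small $\delta$ is. Two almost opposite constraints on $x_2$ have produced a constraint on $x_1$. The proof of Prop.~\ref{prop:closure} shows that each repetition of this effect uses up a dimension, which is why $d$ rounds suffice.

\section{Conclusions \& Future Works}
For negation-free STL over closed convex predicates, reachability information of bounded order yields compatible barriers for fully actuated systems. Under Assum.~\ref{as}, it yields feasibility certificates for every relative degree. Uniformly over predicates, the limiting price in the Euclidean input bound is exactly $\sqrt d$, whatever the nesting of the formula.

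Two questions remain. First, the orders produced by our proofs are far too large for computation, so the best factor at small orders should be determined. Second, we do not know whether an invariant library of finite order exists when $m\ge2$.

\begin{thebibliography}{99}
\bibitem{BAY} A.~T. Buyukkocak, D.~Aksaray and Y.~Yaz{\i}c{\i}o\u{g}lu. Control barrier functions with actuation constraints under signal temporal logic specifications. arXiv:2204.03631, 2022.
\bibitem{Chen} M.~Chen, Q.~Tam, S.~C. Livingston and M.~Pavone. Signal temporal logic meets reachability: connections and applications. \emph{Workshop on the Algorithmic Foundations of Robotics}, 2018.
\bibitem{DMD} N.~De Carli, G.~Marchesini and D.~V. Dimarogonas. STL-GCS: a planner-controller framework for signal temporal logic via graphs of time-varying convex sets. arXiv:2607.19196, 2026.
\bibitem{F10} C.~Fefferman. The $C^m$ norm of a function with prescribed jets I. \emph{Rev. Mat. Iberoam.} 26, 2010.
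\bibitem{FIL} C.~Fefferman, A.~Israel and G.~K. Luli. Finiteness principles for smooth selection. \emph{Geom. Funct. Anal.} 26, 2016.
\bibitem{FK} C.~Fefferman and B.~Klartag. An example related to Whitney extension with almost minimal $C^m$ norm. \emph{Rev. Mat. Iberoam.} 25, 2009.
\bibitem{FS} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{LD} L.~Lindemann and D.~V. Dimarogonas. Control barrier functions for signal temporal logic tasks. \emph{IEEE Control Syst. Lett.} 3, 2019.
\bibitem{MN} O.~Maler and D.~Nickovic. Monitoring temporal properties of continuous signals. \emph{FORMATS/FTRTFT}, 2004.
\bibitem{MTA} S.~S. Mousavi, X.~Tan and A.~D. Ames. From vertices to convex hulls: certifying set-wise compatibility for CBF constraints. arXiv:2601.12885, 2026.
\bibitem{Ong} P.~Ong, D.~E.~J. van Wijk, M.~de Sa, J.~W. Burdick and A.~D. Ames. SafeSpace: aggregating safe sets from backup control barrier functions under input constraints. arXiv:2604.03536, 2026.
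\bibitem{RD} P.~Rousseas and D.~V. Dimarogonas. An operator-based approach to STL. arXiv:2605.28092, 2026.
\bibitem{Sh} P.~Shvartsman. On the core of a low dimensional set-valued mapping. arXiv:2102.07609, 2021.
\bibitem{So} O.~So, W.~Sharpless, S.~Herbert and C.~Fan. Value functions for temporal logic: optimal policies and safety filters. arXiv:2605.01051, 2026.
\bibitem{YTD} P.~Yu, X.~Tan and D.~V. Dimarogonas. Continuous-time control synthesis under nested signal temporal logic specifications. arXiv:2309.14347, 2023.
\end{thebibliography}

\section*{Appendix}
\subsubsection*{Proof of Prop.~\ref{prop:closure}}
The case $s=t$ is trivial. We prove the following statement by induction on $k=0,\dots,d$.

\medskip
\noindent$(P_k)$ \emph{Let $t\le t'\le s$ lie in $E$, with $r=s-t>0$. Let $x\in\cA_k(t,s)$, let $\cC=\cC_k(t',s)\ne\emptyset$, and suppose that $\dist(x,\cC)\ge\lambda_{k+1}r$. Let $a$ be the point of $\cC$ nearest to $x$, and let $p=(x-a)/|x-a|$. Then some orthogonal projection $\Pi$ of rank $k+1$ satisfies}
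\[
|\Pi(z-a)|\le4\,p\cdot(a-z)+\lambda_{k+1}r\qquad\text{for all }z\in\cC .
\]
There is no projection of rank $d+1$, so the hypotheses of $(P_d)$ can never hold. Taking $t'=t$ then proves the proposition.

Note that $p\cdot(a-z)\ge0$ on $\cC$. For $k=0$, it therefore suffices to project onto $\R p$. Now let $k\ge1$, and put $\ell=\lambda_kr\ge\nu r$.

\emph{Step 1: Multipliers.} Form the tree whose nodes are the nondecreasing sequences $(t',t_1,\dots,t_j)$ in $E\cap[t',s]$ with $0\le j\le L$. Its root is $o=(t')$, and $\tau_v$ denotes the last entry of the node $v$. A \emph{configuration} $z$ assigns a point $z_v$ to each node, with $z_{v'}-z_v\in R(\tau_v,\tau_{v'})$ for every child $v'$ of $v$. In particular, $|z_v-z_o|\le\ell$. By the definition of $\mathbf R$, the set $(\mathbf R^L\cA)(t',s)$ consists of the roots of the configurations with $z_v\in\cA(\tau_v,s)$ for all $v$.

Let $\Omega$ be the convex set of these configurations for $\cA=\cA_{k-1}$. By \eqref{eq:Ak}, $\cC$ consists of the roots of those $z\in\Omega$ that satisfy finitely many inequalities
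\begin{equation}\label{eq:ineq}
\dist(z_i,\cC^i)\le\lambda_kr_i .
\end{equation}
Here $z_i$ is the point at a node with time $\tau_i$, $\cC^i=\cC_{k-1}(t_i,s_i)$ with $\tau_i\le t_i\le s_i\le s$, and $r_i=s_i-\tau_i\in(0,r]$. Fix such a configuration $(a_v)$ with root $a$. From now on, $i$ ranges over the inequalities that it satisfies with equality. Let $c_i$ be the point of $\cC^i$ nearest to $a_i$. The distance to $\cC^i$ is differentiable at $a_i$, with unit gradient $p_i=(a_i-c_i)/(\lambda_kr_i)$.

No $z\in\Omega$ has both $p\cdot(z_o-a)>0$ and $p_i\cdot(z_i-a_i)<0$ for all $i$. Otherwise, a small step from $(a_v)$ towards $z$ would preserve all inequalities \eqref{eq:ineq} and give a point $z'\in\cC$ with $p\cdot(z'-a)>0$. By separation from an open orthant, there are $\mu_0,\mu_i\ge0$, not all zero, such that
\begin{equation}\label{eq:FJ}
\mu_0\,p\cdot(z_o-a)\le\sum_i\mu_i\,p_i\cdot(z_i-a_i)\qquad\text{for all }z\in\Omega .
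\end{equation}

\emph{Step 2: The induction hypothesis.} Since $a_i\in\cA_{k-1}(\tau_i,s_i)$, statement $(P_{k-1})$ applies to $a_i$ and $\cC^i$. It gives a projection $\Pi_i$ of rank $k$ with $|\Pi_i(w-c_i)|\le4p_i\cdot(c_i-w)+\ell$ for all $w\in\cC^i$.

Let $z$ be any configuration with $\dist(z_i,\cC^i)\le3\ell$, and let $w\in\cC^i$ be nearest to $z_i$. Then
\[
|(z_o-a)-(w-c_i)|\le|z_o-z_i|+|z_i-w|+|a-a_i|+|a_i-c_i|\le6\ell,
\]
and $0\le p_i\cdot(c_i-w)\le p_i\cdot(a_i-z_i)+3\ell$. Hence
\begin{equation}\label{eq:two}
p_i\cdot(z_i-a_i)\le3\ell,\qquad|\Pi_i(z_o-a)|\le4\,p_i\cdot(a_i-z_i)+19\ell .
\end{equation}

\emph{Step 3: Gaining a dimension.} Because $x\in\cA_k(t,s)$, the point $x$ is within $\ell$ of $\cC_{k-1}(t',s)$ and of every $\cC^i$. Choose $x'\in\Omega$ with $|x'_o-x|\le\ell$. Then $\dist(x_i',\cC^i)\le3\ell$, so \eqref{eq:two} applies to $x'$. Moreover, $p\cdot(x_o'-a)\ge(40d-1)\ell$.

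Let $I=\{i:p_i\cdot(x_i'-a_i)\ge0\}$. If $\mu_i$ vanished for all $i\in I$, then \eqref{eq:FJ} at $x'$ would force all multipliers to vanish. We may therefore normalize $\sum_{i\in I}\mu_i=1$. Now \eqref{eq:FJ} and \eqref{eq:two} at $x'$ give $\mu_0\le3/(40d-1)\le1/(4d)$. For $\bar\Pi=\sum_{i\in I}\mu_i\Pi_i$, the second inequality in \eqref{eq:two} gives
\[
|\bar\Pi(x-a)|\le19\ell+\ell=20\ell .
\]
Next, let $z\in\Omega$ satisfy all inequalities \eqref{eq:ineq}. By convexity, $p_i\cdot(a_i-z_i)\ge0$ for every $i$. Hence \eqref{eq:two} and \eqref{eq:FJ} give
\[
|\bar\Pi(z_o-a)|\le4\mu_0\,p\cdot(a-z_o)+19\ell .
\]

The matrix $\bar\Pi$ is symmetric, its eigenvalues lie in $[0,1]$, and their sum is $k$. Its $k$ largest eigenvalues are thus at least $1/d$. The projection $\Pi'$ onto corresponding orthonormal eigenvectors satisfies $|\Pi'\xi|\le d|\bar\Pi\xi|$ for all $\xi$. Since $|x-a|\ge40d\ell$, we obtain
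\[
|\Pi'p|\le\tfrac12,\qquad|\Pi'(z-a)|\le p\cdot(a-z)+19d\ell\quad\text{for all }z\in\cC .
\]
Let $\Pi$ project onto the span of $p$ and the range of $\Pi'$. The bound $|\Pi'p|\le\frac12$ shows that $\Pi$ has rank $k+1$, and that $|\Pi\xi|\le2(|\Pi'\xi|+|p\cdot\xi|)$ for all $\xi$. So $|\Pi(z-a)|\le4p\cdot(a-z)+38d\ell$ on $\cC$. As $38d\ell\le\lambda_{k+1}r$, this proves $(P_k)$. \qed

\subsubsection*{Proof of Prop.~\ref{prop:chain}}
Part (b) follows from (a) in the same dimension. To see this, rescale the functions, extend them beyond the right endpoint by their common Taylor polynomial $P$, and add the obligations $(\theta,\{P(\theta)\})$ on a further unit interval.

We prove (a) by induction on $d$. The case $d=0$ is trivial, with $N_0=1$. Let $d\ge1$. By the Arzel\`a--Ascoli theorem we may assume that $\Sigma$ is finite. Constants $c,C$ depend only on $m$ and $d$, and may change from line to line. We use $\eta=c\eps$ and $\delta=c\eta$, each with a sufficiently small $c$. We also use $L=\lceil1/\eta\rceil$ and an integer $k$ that is fixed at the end.

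For a jet $P=(P^0,\dots,P^{m-1})$, put $|P|_r=\max_lr^{l-m}|P^l|$. Taylor's formula and the equivalence of norms on polynomials give
\begin{align}
|J_{t'}Y|_r&\le C(|J_tY|_r+\|Y\|)&&\text{if }|t-t'|\le4r,\label{eq:T1}\\
\rho^l\sup_Q|Y^{(l)}|&\le C\bigl(\sup_Q|Y|+\rho^m\|Y\|\bigr)&&\text{if $l\le m$ and $Q$ is an interval of length }\rho.\label{eq:T2}
\end{align}
Statements about $m$-th derivatives hold almost everywhere.

\emph{Step 1: A time scale.} Let $\cT$ be the convex set of functions with $J_0Y=x$ and $\|Y\|\le1$. Suppose that it has depth $(2md(L+1)+1)k$. Let $\Gamma(t)$ be the set of jets $P$ for which $\{Y\in\cT:J_tY=P\}$ has depth $k$. This set is convex and bounded, and $\Gamma(0)=\{x\}$. Let $\Delta(t)$ be the infimum of the $r>0$ for which $\Gamma(t)$ has diameter at most $2$ in $|\cdot|_r$. Choose $r_*>0$ smaller than every gap between distinct times of $\Sigma$, and set
\[
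r(t)=\max\Bigl\{r_*,\ \inf_{z\ge0}\max\{\Delta(z),|t-z|\}\Bigr\}.
\]
This function is $1$-Lipschitz and has the following two properties.
\begin{itemize}
\item[(i)] If $r(t)>r_*$, then $\Delta(t)\ge r(t)$, so $\Gamma(t)$ has diameter at least $2$ in $|\cdot|_{r(t)}$. By convexity, each $P\in\Gamma(t)$ then has some $P'\in\Gamma(t)$ with $|P'-P|_{r(t)}=\frac12$.
\item[(ii)] For each $t$ there is a $z$ with $|z-t|\le2r(t)$ such that $\Gamma(z)$ has diameter at most $2^{m+1}$ in $|\cdot|_{r(t)}$.
\end{itemize}
Using \eqref{eq:T1}, fix $c_0\le\frac14$ such that $|J_tD|_r\le\frac12$ and $\|D\|\le2$ imply $|J_{t'}D-J_tD|_r\le\frac14$ whenever $|t'-t|\le c_0r$. Put $t_0=0$, $r_i=r(t_i)$ and $t_{i+1}=t_i+c_0r_i$, and stop after passing the last time of $\Sigma$. Then $r_{i+1}/r_i\in[\frac34,\frac54]$. Let $z_i$ be the point given by (ii) for $t_i$.

\emph{Step 2: Blending.} For each $j$, pin the jets at all $t_i$ and $z_i$ with $j-L\le i\le j$. This gives a convex set $\cT_j\subset\cT$ of depth $k$, whose pinned jets belong to the corresponding sets $\Gamma$. For $Y_j\in\cT_j$, put
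\[
\bar Y_i=\tfrac1L(Y_i+\dots+Y_{i+L-1}).
\]
The jet $P_i=J_{t_i}\bar Y_i$ lies in $\Gamma(t_i)$ and does not depend on the choice of the $Y_j$. Take $P_i'$ from (i) if $r_i>r_*$, and $P_i'=P_i$ otherwise. Let $\cT_i'=\{Y\in\cT:J_{t_i}Y=P_i'\}$.

The product $\Omega$ of the finitely many sets $\cT_j$ and $\cT_i'$ that occur is convex and has depth $k$. For $\omega=((Y_j),(Y_i'))\in\Omega$, define
\[
D_i=Y_i'-\bar Y_i,\qquad Z=\sum_i\psi_i\,(\bar Y_i+\eta D_i).
\]
Here $(\psi_i)$ is a smooth nonnegative partition of unity. The function $\psi_i$ vanishes outside the grid intervals adjacent to $t_i$, equals $1$ near $t_i$, and is at least $\frac12$ on the halves of these intervals that touch $t_i$. It satisfies $|\psi_i^{(l)}|\le Cr_i^{-l}$ for $l\le m$. Both $Z$ and $D_i$ are linear in $\omega$. The jets $J_{t_i}Z$ are constant on $\Omega$, and $J_0Z=x$.

On $[t_i,t_{i+1}]$, the function $Z$ blends two members of $\cT$ whose difference is
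\[
(Y_{i+L}-Y_i)/L+\eta(D_{i+1}-D_i).
\]
The jets of $Y_i$ and $Y_{i+L}$ at $z_i$ lie in $\Gamma(z_i)$. By (ii) and \eqref{eq:T1}, the jet of this difference is at most $C\eta$ in $|\cdot|_{r_i}$ throughout the interval. Leibniz's rule now gives
\begin{equation}\label{eq:Z}
\|Z\|\le1+C\eta .
\end{equation}
We also record the following slack property.
\begin{itemize}
\item[(iii)] On a half interval that touches $t_i$, and for $|a|\le\eta/2$, the point $Z(t)+aD_i(t)$ is a convex combination of the values at $t$ of the members of $\omega$.
\end{itemize}

\emph{Step 3: Cells.} A \emph{cell} is an interval $I$ together with a nonempty convex subset of $\Omega$ on which the jets of $Z$ at both ends of $I$ are constant. A \emph{solution} of the cell is a function on $I$ that has these end jets, has norm at most $\sqrt{d+\eps}$, and meets all obligations with times in $I$. It suffices to solve the cells $([t_i,t_{i+1}],\Omega)$ and join the solutions.

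We may \emph{split} a cell by pinning the jet of $Z$ at interior points. It then suffices to solve each part, and later pinnings may be carried out separately on each part.

Split every grid interval at its midpoint, and consider a half that touches $t_i$. Its length is at most $c_0r_i$. If $r_i=r_*$, it contains at most one time of $\Sigma$. Pin the value of $Z$ at that time. If depth $1$ remains, this value lies in every set required at that time. By \eqref{eq:Z}, any $Z$ is then a solution.

Now let $r_i>r_*$, and write $D=D_i$. Replacing every function $Y$ by $r_i^{-m}Y(r_i\,\cdot)$, we may assume that $r_i=1$. By the choice of $c_0$, on this half we have $|D^{(l)}|\le2$ for all $l\le m$. We also have $|D^{(j)}|\ge\frac14$ for one $j<m$ that does not depend on $\omega$. Split the half into at most $1/\delta$ cells of length at most $\delta$. On each, pin the value $v$ of $D^{(j)}$ at the left end. Then $|v|\ge\frac14$, and $|D^{(j)}-v|\le2\delta$ throughout the cell.

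\emph{Step 4: Fixing the direction of $D$.} Call $\xi\in\R^d$ \emph{transversal} if $|\xi\cdot v|>2\delta|\xi|$. Every unit vector is within $20\delta$ of a transversal vector, obtained by adding $\pm20\delta v/|v|$.

We claim that, for transversal $\xi$, a cell can be split so that on the interior of each part every $\xi\cdot D^{(l)}$ with $l\le j$ has one strict sign, the same for all $\omega$. This divides the depth by at most $C$. The sign condition already holds for $l=j$. Suppose that it holds for $l+1$ on a cell $[a,b]$, say with positive sign. Then $\xi\cdot D^{(l)}$ is strictly increasing. Let $\Phi(\omega)$ be its zero, with $\Phi=a$ if it is nonnegative at $a$, and $\Phi=b$ if it is nonpositive at $b$. The function $\Phi$ is continuous along segments, and its level sets are convex. Pin $\Phi$, and split at its value if that is an interior point. This gives the sign condition for $l$, and the claim follows by downward induction.

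After one application of the claim, $D$ has no interior zeros. Consider the set of directions $D(t)/|D(t)|$ over all interior $t$ and all $\omega$ of a cell. Suppose that its diameter is at most $\vartheta$, where $\vartheta\ge200\delta$. Choose a $\vartheta/20$-net of this set with at most $C$ points. For each pair $p\ne q$ of the net, apply the claim to a transversal $\xi$ within $20\delta$ of $(p-q)/|p-q|$.

If two directions $w,w'$ satisfy $|w-w'|>\vartheta/2$, their nearest net points $p,q$ satisfy $|p-q|>2\vartheta/5$. For the corresponding $\xi$,
\[
\xi\cdot w\ge\tfrac12|p-q|-\tfrac{\vartheta}{20}-\tfrac{\vartheta}{10}>0,
\]
and likewise $\xi\cdot w'<0$. So $w$ and $w'$ cannot occur in the same part, and each part has diameter at most $\vartheta/2$.

After $C\log(1/\delta)$ rounds, the diameter is at most $200\delta$. In each cell, choose a transversal unit vector $e$ within $40\delta$ of one of the directions, and apply the claim to $e$. Write $\chi=e\cdot D$, and let the superscript $\perp$ denote the component orthogonal to $e$. On the interior of each final cell,
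\begin{equation}\label{eq:cone}
\chi>0,\qquad|D^\perp|\le C\delta\chi,
\end{equation}
and $\chi$ is monotone if $j\ge1$. Steps 3 and 4 have divided the depth by at most $C\delta^{-C}$.

\emph{Step 5: Removing the direction $e$.} Let $t$ be an interior point of a final cell $I$, at distance $\rho\le\delta$ from the nearer end. There is an interval $Q\subset I$ of length $\rho$, with endpoint $t$, on which $\chi\le2\chi(t)$. For $j\ge1$ this follows from monotonicity, and for $j=0$ it follows from $|D-v|\le2\delta$ and \eqref{eq:cone}.

Applying \eqref{eq:T2} to $D$ on $Q$ with $l=j$ gives $\rho^j/4\le C(\chi(t)+\rho^m)$. Since $\rho^m\le\delta\rho^j$ and $\delta$ is small, we obtain
\begin{equation}\label{eq:chi}
\rho^m\le C\delta\chi(t).
\end{equation}
Now apply \eqref{eq:T2} to $\chi$ and to $D^\perp$, using \eqref{eq:cone} and \eqref{eq:chi}. For $l\le m$ this gives $\rho^l|\chi^{(l)}(t)|\le C\chi(t)$ and $\rho^l|(D^\perp)^{(l)}(t)|\le C\delta\chi(t)$. By the quotient rule,
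\begin{equation}\label{eq:quot}
|(D^\perp/\chi)^{(l)}(t)|\le C\delta\rho^{-l},\qquad0\le l\le m .
\end{equation}

Fix one element of the cell, and let $w$ be its function $e\cdot Z$. For any element $\omega$ of the cell, the function $H=w-e\cdot Z$ has zero jets at both ends and $\|H\|\le4$. Hence $|H^{(l)}(t)|\le4\rho^{m-l}$. Define
\[
\tilde Z=Z+\frac H\chi D=we+Z^\perp+H\frac{D^\perp}{\chi}
\]
on the interior, and $\tilde Z=Z$ at the ends. By \eqref{eq:chi}, $|H/\chi|\le C\delta\le\eta/2$. By (iii), $\tilde Z$ therefore meets every obligation in $I$ that all members of $\omega$ meet. By \eqref{eq:quot}, the $l$-th derivative of $HD^\perp/\chi$ is at most $C\delta\rho^{m-l}$. So $\tilde Z^\perp$ has the end jets of $Z^\perp$, and $\|\tilde Z^\perp\|\le1+C\eta$.

Choose $k\le C\delta^{-C}N_{d-1}(\eps/2)$ so that the final cells have depth $N_{d-1}(\eps/2)$. The functions $\tilde Z^\perp$ then verify the hypothesis of (b), in dimension $d-1$, for the obligations
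\[
\bigl(\theta,\ \{y\in e^\perp:y+w(\theta)e\in K\}\bigr),\qquad(\theta,K)\in\Sigma,\quad\theta\in I .
\]
Let $Y^*$ be the resulting function with values in $e^\perp$. Then $we+Y^*$ has the required end jets, meets all obligations in $I$, and satisfies
\[
\|we+Y^*\|^2\le(1+C\eta)^2\bigl(1+(d-1+\eps/2)\bigr)\le d+\eps .
\]
This solves the cell. Finally, $N_d(\eps)\le C\eps^{-C}N_{d-1}(\eps/2)$, which gives the stated bound. \qed

\subsubsection*{Proof of Thm.~\ref{thm:lower}}
Consider first case (L). After rescaling, let $T=1$, and start from the origin at time $0$. Fix $\eta>0$. Divide $[0,1]$ into $2^m$ equal parts, numbered from $0$. Let $s=\pm1$ on part $i$ according to the parity of the binary digit sum of $i$. By Prouhet's classical identity, $s$ is orthogonal to all polynomials of degree less than $m$. Extend $s$ periodically.

For $l=1,\dots,d$ in turn, we will choose an integer $n_l$. Put $v_l(\tau)=s(n_l\tau)$, and let $Y_l$ be its $m$-fold integral from $0$. The jet of $Y_l$ vanishes at every multiple of $1/n_l$. The kernels $\tau\mapsto(\theta-\tau)^{m-1}\mathbf 1_{\tau<\theta}$, $\theta\in(0,1]$, span a dense subspace of $L^1[0,1]$, because a bounded function whose $m$-fold integral vanishes is zero. Choose a finite set $E_l$ of times $\theta$ such that the span $\mathcal P_l$ of their kernels contains some $p_l$ with $\int|p_l-v_l|\le\eta$. The obligations are
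\[
y_l(\theta)=Y_l(\theta),\qquad\theta\in E_l,\quad l=1,\dots,d .
\]

Suppose that an input with $|u|\le\Gamma$ meets all of them. Then $\int(u_l-v_l)p_l=0$, and hence $\int u_lv_l\ge1-\eta(\Gamma+1)$. Summing over $l$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:low}
\sqrt d\,\Gamma\ge d\bigl(1-\eta(\Gamma+1)\bigr).
\end{equation}

Now take at most $N$ obligations. Let $I_l$ be a union of at most $N$ periods of $v_l$ that contains the times of those concerning $y_l$. The input $v_l\mathbf 1_{I_l}$ meets these. The space $\mathcal P_l$ is finite-dimensional, and there are finitely many possible sets $I_l$. So there is a $\kappa_l>0$ such that, for every possible $I_l$ and every set $A$ of measure at most $\kappa_l$,
\[
\Bigl|\int_{I_l}v_lp\Bigr|\le\int_{I_l}|p|\le(1+\eta)\int_{I_l\setminus A}|p|\qquad\text{for all }p\in\mathcal P_l .
\]
By the Hahn--Banach theorem, some input supported in $I_l\setminus A$ and bounded by $1+\eta$ has the same integrals against $\mathcal P_l$ as $v_l\mathbf 1_{I_l}$. It therefore meets the same obligations. Choose each $n_{l'}$ so that $N/n_{l'}\le\kappa_l/d$ for all $l<l'$. We can then take $A=\bigcup_{l'>l}I_{l'}$ for the $l$-th component. The components have disjoint supports, so $|u|\le1+\eta$.

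Divide all prescribed values by $(1+\eta)^2$. Every $N$ obligations can now be met with $|u|\le(1+\eta)^{-1}$. By \eqref{eq:low}, if $\eta$ is small, meeting all of them requires an input bound greater than $\gamma+\eta$. This proves case (L).

In case (N), let $x$ be an interior point of $\cX$, and let $t=T-h$ with $h$ small. Let $\bar Y$ be the output under zero input from $(x,t)$. Relate outputs $y$ of \eqref{eq:sys} from $(x,t)$ to trajectories $Y$ of the chain from the origin by
\[
y(t+h\theta)=\bar Y(t+h\theta)+h^mM(x)Y(\theta),\qquad\theta\in[0,1].
\]
For bounded inputs, the state stays within $O(h)$ of $x$. Since $M$ is invertible there, this correspondence is defined in both directions, and the two inputs differ by $O(h)$. It maps hyperplanes to hyperplanes. For sufficiently small $h$, it carries the schedule above to one with the required properties. \qed

\end{document}
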